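# Randomly Initialized EM on Its Most Favorable Gaussian Mixtures: A Barrier on the Line and Its Absence in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Zhang, Balakrishnan, Wainwright and Jordan constructed a well-separated uniform mixture of $M$ Gaussians on which randomly initialized population EM succeeds with probability $e^{-\Omega(M)}$. We ask how large the success probability can be on the most favorable well-separated mixture, and we determine its order in the limit of large separation. On the line the answer is $\Theta(1/M)$. For any fixed iteration budget, every sufficiently separated mixture has success probability $O(1/M)$, and centers in geometric progression attain this order because EM then solves a parking problem. In two or more dimensions the barrier disappears. For every $M$ there are arbitrarily well-separated mixtures on which EM, with exactly $M$ centers and fixed weights, converges to the truth with probability at least a universal constant.

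## 1 Introduction

The usual way to fit a Gaussian mixture model (GMM) is to choose initial centers at random from the data and run the Expectation-Maximization (EM) algorithm [5]. For a balanced mixture of two spherical Gaussians, population EM converges from almost every starting point [4, 11]. For $M$ well-separated components, it converges if one initial center is close to each true center [9, 12]. Random initialization samples every component with probability $M!/M^M\approx e^{-M}$, which leads to the exponential number of restarts prescribed by Yan, Yin and Sarkar [12].

In the other direction, Dasgupta and Schulman [3] observed that EM fails with constant probability on equally spaced centers. Jin, Zhang, Balakrishnan, Wainwright and Jordan [7] proved that the population likelihood can have arbitrarily bad local maxima. They also built a Cantor-like mixture on the line on which the success probability is $e^{-\Omega(M)}$. Chen et al. [2] later described the structure of the local maxima. Recent global guarantees avoid the obstruction by changing the fitted model. Zhou et al. [14] use $\Omega(M\log M)$ components and learn the weights (see [13] on the separation this requires), and Balanov and Bendory [1] show that on the line it suffices to learn the weights.

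The theorem of Jin et al. concerns one carefully designed mixture. In this paper we keep their model, algorithm and initialization, and reverse the quantifier:

*Does random initialization fail on every well-separated mixture? How likely is success on the most favorable one?*

We know of no earlier upper bound that applies to all well-separated mixtures, and of no well-separated family for which subexponentially many restarts were known to suffice.

**A mixture of three Gaussians.** EM can repair some initializations. Take true centers $0$, $a$ and $A$ with $1\ll a\ll A$. Suppose that two initial centers come from the first component and one from the second. The uncovered component at $A$ pulls away the center at $a$. The component at $a$ is now uncovered, and it pulls one of the two centers at $0$, so EM succeeds. Had two centers started at $A$, both would have remained there, as in [7]. A surplus center can thus travel in one direction but not in the other. For large $M$, a typical initialization requires about $\sqrt M$ centers to cross a typical gap, and the question is whether any geometry can carry this traffic.

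Our first result is that centers in geometric progression carry unlimited traffic in one direction, so that EM succeeds with probability at least about $e/M$. Our second result is that no arrangement on the line does better, up to a constant factor. Our third result is that in the plane the success probability can be bounded below independently of $M$. The construction makes EM withdraw a constant fraction of its centers at the second iteration and return them, one at a time, to the place where they are needed.

Section 2 fixes the setting, and Section 3 states the results. Section 4 contains the proofs, with the technical lemmas proved in the appendix.

## 2 Background and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\phi$ for the standard Gaussian density, and $Z$ for a standard Gaussian vector. The letters $c$ and $C$ denote positive universal constants.

### 2.1 Gaussian Mixture Models

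The data $X\in\mathbb R^d$ have density $p(x)=\frac1M\sum_k\phi(x-\mu_k^*)$, where $M\ge2$. The mixture is *$\Delta$-separated* if $|\mu_k^*-\mu_l^*|\ge\Delta$ for all $k\ne l$. It is well-separated in the sense of [7] if $\Delta=\Omega(\sqrt d)$. The population log-likelihood is
$$\mathcal L(\boldsymbol\mu)=\mathbb E\log\Big(\frac1M\sum_{i=1}^M\phi(X-\mu_i)\Big).$$

### 2.2 Expectation-Maximization Algorithm

One step of population EM replaces $\mu_i$ by
$$\mu_i^+=\frac{\mathbb E[w_i(X)X]}{\mathbb E[w_i(X)]},\qquad w_i(x)=\frac{\phi(x-\mu_i)}{\sum_j\phi(x-\mu_j)}.$$
Let $\boldsymbol\mu^t$ denote the iterates, along which $\mathcal L$ is nondecreasing. Fix any tolerance $C_{\rm gap}>0$. We say that EM *succeeds by time $T$* if
$$\mathcal L(\boldsymbol\mu^T)\ge\mathcal L(\boldsymbol\mu^*)-C_{\rm gap}.$$
Convergence to $\boldsymbol\mu^*$ is always meant up to a permutation.

### 2.3 Random Initialization

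As in [7], the initial centers are $M$ independent draws from $p$. Thus $\mu_i^0=\mu^*_{z_i}+\omega_i$, where the *labels* $z_i$ are uniform, the *offsets* $\omega_i$ are standard Gaussian, and all are independent.

## 3 Main results

### 3.1 Mixtures on the line

Our first theorem gives a family on which $O(M)$ restarts suffice.

**Theorem 1.** *Let $d=1$ and $L=10M^2$, and let the true centers be $0,RL,RL^2,\dots,RL^{M-1}$. Then*
$$\liminf_{R\to\infty}\ \mathbb P\big[\text{EM succeeds by time }M+1\text{ and converges to }\boldsymbol\mu^*\big]\ \ge\ \frac{(M+1)^{M-1}}{M^M}\sim\frac eM .$$

On this mixture, an uncovered component draws a center from its left whenever there is one. The centers behave like cars on a one-way street, and EM succeeds whenever the labels form a parking function in the sense of Konheim and Weiss [8].

The next theorem shows that this order is optimal. It makes no assumption on the positions of the true centers other than separation.

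**Theorem 2.** *There is a universal constant $C$ with the following property. For all $M$, $T$ and $C_{\rm gap}$ there is a $\Delta$ such that, for every $\Delta$-separated uniform mixture of $M$ Gaussians on the line,*
$$\mathbb P\big[\text{EM succeeds by time }T\big]\le\frac CM .$$

The trapping lemma of [7] uses one very wide gap to stop all traffic. A general mixture need not have such a gap. We show instead that any four consecutive true centers reduce the possible traffic by one unit in at least one direction. These losses add up, and they force the random walk that counts surplus centers to follow a pattern of signs dictated by the mixture. Any such pattern has probability $O(1/M)$.

The iteration budget in Theorem 2 is arbitrary, but it is fixed before the separation. The theorem does not exclude success after a number of iterations that grows with $\Delta$.

### 3.2 Mixtures in two or more dimensions

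**Theorem 3.** *There are universal constants $c,C>0$ with the following property. For all $d\ge2$, $M$, $\Delta$ and $C_{\rm gap}$ there is a $\Delta$-separated uniform mixture of $M$ Gaussians in $\mathbb R^d$ for which*
$$\mathbb P\big[\text{EM succeeds by time }CM^2\log M\text{ and converges to }\boldsymbol\mu^*\big]\ge c .$$

Parking $M$ cars in $M$ spaces is critical, whereas parking $0.98M$ cars succeeds with constant probability. We therefore arrange for EM to remove some of the cars. We lay a geometric progression along a nearly horizontal curve and put one component far above it. After one iteration, this component is uncovered and is equidistant from $\Theta(M)$ fitted centers. The E-step divides its mass among all of them, and the M-step lifts them to widely different heights. The highest one covers the far component, and the centers left behind park. The other lifted centers are nearest to no true center, and the Gaussian tails pull them down by a factor of two per iteration. They arrive at the entrance of the street one at a time and fill the remaining spaces.

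The construction is finely tuned. We have not optimized $c$, for which the proof gives $2\cdot10^{-5}$ when $M$ is large, and we do not know whether $c$ can approach one.

The three theorems can be compared in a single regime. Define the best-case success probability
$$p_d(M)=\lim_{T\to\infty}\ \lim_{\Delta\to\infty}\ \sup_{\Delta\text{-separated mixtures in }\mathbb R^d}\mathbb P[\text{EM succeeds by time }T],$$
where both limits are monotone. Then
$$p_1(M)=\Theta(1/M),\qquad p_d(M)=\Theta(1)\quad\text{for every }d\ge2 .$$

## 4 Proofs

### 4.1 Proof of Theorem 1

We develop the tools in enough generality to serve for Theorem 3 as well.

#### 4.1.1 The limit of large separation

Fix distinct *sites* $x_k\in\mathbb R^d$ and *shifts* $o_k\in\mathbb R^d$, and set $\mu_k^*=Rx_k+o_k$. Fix the labels and offsets. Along a sequence $R\to\infty$, write
$$u_i^t=\lim\frac{\mu_i^t}{R},\qquad \beta_{ik}^t=\lim\mathbb E\,w_i(\mu_k^*+Z),$$
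where the weights are computed from $\boldsymbol\mu^t$. We call $\beta_{ik}^t$ the *share* of center $i$ in site $k$. We drop $t$ and mark the next time by $+$.

**Lemma 1.** *Every sequence $R\to\infty$ has a subsequence along which these limits exist for all $t$. They satisfy the following.*

*(a) The shares in $x_k$ sum to one, and only centers nearest to $x_k$ can have a positive share. If $\sum_k\beta_{ik}>0$, then $u_i^+=\sum_k\beta_{ik}x_k/\sum_k\beta_{ik}$. If center $i$ is nearest to at least one site, and is tied for none of these sites, then $\mu_i^+$ is the average of the corresponding true centers plus $o(1)$.*

*(b) In all cases, $u_i^+$ lies in the convex hull of the minimizers of*
$$H_i(\zeta)=\min_k|\zeta-x_k|^2+G_i(\zeta),\qquad G_i(\zeta)=|\zeta-u_i|^2-\min_j|\zeta-u_j|^2 .$$

*(c) If $(u_i^T)$ is a permutation of the sites, then for all large $R$ in the subsequence, EM succeeds by time $T+1$ and converges to $\boldsymbol\mu^*$.*

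Part (a) is the familiar reduction of EM to Lloyd's algorithm. Part (b) also covers centers whose Lloyd cell is empty. By (c) and Fatou's lemma, it suffices to bound from below the probability that every limit trajectory reaches the sites by a given time.

#### 4.1.2 Ladders

Let $L=10M^2$ and $N<M$. A *ladder* consists of sites $x_0=0,x_1,\dots,x_N$, where for $k\ge1$ the first coordinate of $x_k$ is $L^k$, the second (if $d\ge2$) lies in $[-3,0]$, and the others vanish.

A center *has level $k$* if it is a convex combination of $x_0,\dots,x_k$ with weight at least $1/M$ on $x_k$. Centers that have a level are *ladder centers*. For $k\ge1$, a center of level $k$ has first coordinate in $[10ML^{k-1},L^k]$. Comparing first coordinates gives the following rule.

> The ladder centers nearest to $x_l$ belong to the highest occupied level that is at most $l$. If there is no such level, they belong to the lowest occupied level.

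A *pile* is a set of two or more centers with label $k$ that have been at $x_k$ at all times so far. The ladder centers are *orderly* if centers with a common level always form a pile, and the lowest occupied level either is $0$ or holds a single center. A set of ladder centers *can park* if, for each $k$, at most $N-k+1$ of them have level at least $k$. The *rest position* $\mathcal P_n$ consists of one center at each of
$$c_n:=\frac{x_0+\dots+x_n}{n+1},\quad x_{n+1},\quad\dots,\quad x_N .$$

**Lemma 2.** *The following holds for almost all offsets. Suppose that the ladder centers are orderly and that no other center is nearest to a ladder site. Call a ladder center* internal *if it is nearest to no site off the ladder, and suppose that the centers of the lowest level are internal.*

*(a) Each member of a pile has a share in $(0,1)$ of its own site. A vacant level $l$ with an occupied level beneath it is assigned entirely to one center of the highest such level $k$. At time $0$ this is the center maximizing $\langle x_l-x_k,\omega_i\rangle$.*

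*(b) An internal center moves to the highest level assigned to it in this way, and keeps its level if there is none. The internal centers remain orderly, and any subset of them that can park still can.*

*(c) Suppose that the hypotheses hold for $N+1$ steps with all ladder centers internal. If there are $N+1-n$ ladder centers and they can park, then they reach $\mathcal P_n$ within these steps.*

The mixture of Theorem 1 is a ladder with $N=M-1$, no shifts and no other sites. Its $M$ initial centers can park exactly when, for each $k$, at least $k$ labels are smaller than $k$. There are $(M+1)^{M-1}$ such label sequences [8]. For each of them level $0$ is occupied, so the centers are orderly. Lemma 2(c) shows that they reach the sites by time $M$, which proves Theorem 1. ∎

### 4.2 Proof of Theorem 2

In this section $x_1<\dots<x_M$ are the true centers themselves, and $g_k=x_{k+1}-x_k\ge\Delta$ are the gaps. The fitted centers are numbered in increasing order. The cell of $\mu_j$ is $[b_{j-1},b_j]$, where $b_j=(\mu_j+\mu_{j+1})/2$, $b_0=-\infty$ and $b_M=\infty$.

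Nearly coincident centers can cross a gap together, so we first need to exclude them. Call $\boldsymbol\mu$ *$(A,\gamma)$-tame* if $\mu_{j+1}-\mu_j\ge\gamma$ for all $j$, and each connected component of $\{x:\min_k|x-x_k|>A\}$ contains at most one fitted center.

**Lemma 3.** *Given $M$, $A>0$ and $\gamma\in(0,1]$, there are $A'\ge A$ and $\gamma'\in(0,\gamma]$ such that the following holds for every $(A,\gamma)$-tame $\boldsymbol\mu$, once $\Delta$ exceeds a threshold depending only on $(M,A,\gamma)$.*

*(a) If $b_{j-1}\le x_k+A$ and $b_j\le x_{k+1}-g_k/100$, then $\mu_j^+\le x_k+A'$. For $k=M$ the second hypothesis is dropped.*

*(b) Let $g=g_{k+1}$, and suppose that $g_k,g_{k+2}\in[0.9g,\,g/0.9]$. If $\mu_{j-1}\le x_k+A$, $\mu_j\le x_{k+1}+0.6g$ and $\mu_{j+1}\le x_{k+3}+A$, then $\mu_j^+\le x_{k+1}+0.6g$.*

*(c) The update preserves the order of the centers, and $\boldsymbol\mu^+$ is $(A',\gamma')$-tame.*

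Choose $A_0$ and $\gamma_0$, depending only on $M$, so that with probability at least $1-1/M$ all offsets satisfy $|\omega_i|\le A_0$ and $|\omega_i-\omega_j|\ge\gamma_0$ for $i\ne j$. We work on this event. By Lemma 3(c), $\boldsymbol\mu^t$ is $(A_t,\gamma_t)$-tame for $t\le T$, where $A_{t+1}=A_t'$ and $\gamma_{t+1}=\gamma_t'$. From now on $\Delta$ is large in terms of $M$, $T$ and $C_{\rm gap}$.

#### 4.2.1 A necessary condition on the labels

Divide the indices into *blocks* $\{1,\dots,4\},\{5,\dots,8\},\dots$, discarding at most three. A block $\{k,\dots,k+3\}$ *resists rightward motion* if
$$g_{k+1}\le0.9g_k,\quad\text{or}\quad g_{k+2}\le0.9g_{k+1},\quad\text{or}\quad g_k,g_{k+2}\in[0.9g_{k+1},\,g_{k+1}/0.9].$$
It *resists leftward motion* if its mirror image resists rightward motion. Every block does at least one of the two. Let $B^+(k,l)$ and $B^-(k,l)$ count the blocks inside $\{k+1,\dots,l\}$ that resist rightward and leftward motion, respectively. Then
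$$B^+(k,l)+B^-(k,l)\ge(l-k)/4-2. \tag{1}$$

Let $S_k=\#\{i:z_i\le k\}-k$, so that $S_0=S_M=0$. We claim that success by time $T$ implies
$$\text{for each }k\text{ there are }k'\le k\le l\text{ with }\quad S_{k'}\ge B^-(k',k),\quad S_l\le-B^+(k,l). \tag{2}$$
Reflection replaces $S_k$ by $-S_{M-k}$, so it suffices to find $l$.

Define the *reach* $r_j$ as the least $k$ such that $\mu_j^t\le x_k+A_t$ for all $t\le T$. Lemma 3(a) with $k=M$ shows that it exists, and clearly $r_j\ge z_j$. Say that $j$ *advances* if $r_j>z_j$. Put $r_{M+1}=z_{M+1}=M+1$.

Success implies $r_j\ge j$. Indeed, suppose that no fitted center lies within $\rho>1$ of $x_k$. The data-processing inequality for the event $|X-x_k|\le1$ then gives
$$\mathcal L(\boldsymbol\mu^*)-\mathcal L(\boldsymbol\mu)\ge\frac{(\rho-1)^2}{4M}-\log2 .$$
Hence on success every true center has a fitted center within some distance $\rho(M,C_{\rm gap})$. Since there are only $M$ fitted centers, $|\mu_j^T-x_j|\le\rho(M,C_{\rm gap})$ for all $j$.

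We need two properties of the reach.

**(i)** *If $j$ advances and $r_j=q$, then $r_{j+1}\ge q+1$. If also $g_q\le0.9g_{q-1}$, then $r_{j+1}\ge q+2$.*

This is trivial for $j=M$. Otherwise, there is a time $t<T$ with $\mu_j^t\le x_{q-1}+A_t$ and $\mu_j^{t+1}>x_{q-1}+A_{t+1}$. Lemma 3(a) forces $b_j^t>x_q-g_{q-1}/100$. Hence $\mu_{j+1}^t>x_q+0.98g_{q-1}-A_t$, which gives both conclusions.

**(ii)** *If $g_k,g_{k+2}\in[0.9g_{k+1},g_{k+1}/0.9]$ and both $j$ and $j+1$ advance, then $(r_j,r_{j+1},r_{j+2})\ne(k+1,k+2,k+3)$.*

Suppose that equality holds. Then $z_j\le k$, $z_{j+1}\le k+1$, and $\mu^t_{j+2}\le x_{k+3}+A_t$ for all $t\le T$. The inequalities
$$\mu_j^t\le x_k+A_t,\qquad\mu_{j+1}^t\le x_{k+1}+0.6g_{k+1}$$
hold at time $0$. Together they give $b_j^t\le x_{k+1}-g_k/6+A_t/2$, so they persist by Lemma 3(a) and (b), respectively. This contradicts $r_j=k+1$.

We can now prove (2). If $S_k\le0$, take $l=k$. Otherwise $z_{k+1}\le k<r_{k+1}$, so $k+1$ advances. Let $j$ be the first later index that does not advance, and put $l=z_j-1=r_j-1$. By (i),
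$$k<r_{k+1}<\dots<r_{j-1}\le l .$$
These reaches omit exactly $l-(j-1)$ elements of $\{k+1,\dots,l\}$. By (i) and (ii), they omit an element of every block in this range that resists rightward motion. At most $j-1$ labels are at most $l$, so $S_l\le j-1-l\le-B^+(k,l)$.

#### 4.2.2 Confinement to a corridor

A *corridor of height $h\ge1$* is a sequence of intervals $J_k$, each equal to $(-\infty,h]$, $[-h,\infty)$ or $[-h,h]$, in which opposite half-lines are never adjacent. We show that (2) confines $S$ to a corridor. To avoid losing logarithmic factors, we let the height depend on the path.

Write $\|k\|=\min(k,M-k)$. Call $S$ *$n$-regular* if
$$|S_k-S_l|\le|k-l|/16+300\log n$$
whenever $k$ and $l$ lie within $n^2$ of the same endpoint of $[0,M]$. Let $\nu$ be the least power of two $n\ge2$ for which both of the following hold:

- $S$ has a constant nonzero sign on $\{k:\|k\|\ge n\}$;
- $S$ is $n'$-regular for every power of two $n'\ge n$.

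Both conditions are trivial for large $n$, so $\nu$ is finite.

*Claim.* For each $n$ there are two corridors of height $h=C\log n$, determined by the mixture and $n$, such that every path satisfying (2) with $\nu=n$ stays in one of them.

Consider pairs $k\le l$ with $S_k\ge0\ge S_l$. Such a pair is a *right pair*, of cost $B^+(k,l)$, if $S_l\le-B^+(k,l)$. It is a *left pair*, of cost $B^-(k,l)$, if $S_k\ge B^-(k,l)$. Let $W$ be the largest cost, and assume by symmetry that a right pair $(k,l)$ attains it.

By (2) there is a left pair $(k',l)$. Put $k''=\max(k,k')$. Both $B^\pm(k'',l)$ are at most $W$, so (1) gives $l-k''\le8W+8$. On the other hand, $S_{k''}-S_l\ge W$. The values $S_{k''}$ and $S_l$ do not have the same nonzero sign, so one of $k'',l$ lies within $n$ of an endpoint. Regularity yields
$$W\le(W+1)/2+300\log(2n+16W+16).$$
Hence $W\le W_0:=\lceil C\log n\rceil$.

Let $\ell=8W_0+12$, and consider an index with $\|k\|\le n$. For a suitable $h=C\log n$, regularity shows that $S$ varies by at most $h/2$ within distance $\ell$ of $k$. There are two cases.

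- Suppose that $k+\ell>M$ or $B^+(k,k+\ell)>W_0$. Then $S$ is nonpositive somewhere in $[k,k+\ell]$, either because $S_M=0$ or because (2) would otherwise give a right pair of cost above $W_0$. Thus $S_k\le h/2$, and we set $J_k=(-\infty,h]$.
- Otherwise (1) gives $B^-(k,k+\ell)>W_0$. Applying (2) at $k+\ell$ shows in the same way that $S$ is nonnegative somewhere in $[k,k+\ell]$. Thus $S_k\ge-h/2$, and we set $J_k=[-h,\infty)$.

For $\|k\|>n$ use the half-line given by the constant sign of $S$, which accounts for the two choices. Wherever opposite half-lines are adjacent, the two values of $S$ differ by at most $h/2$, so both intervals may be replaced by $[-h,h]$. This proves the claim.

#### 4.2.3 The probability of confinement

Under $\mathbb Q$, let $S$ have independent increments distributed as $\mathrm{Poisson}(1)-1$. The true law of $S$ is $\mathbb Q$ conditioned on $S_M=0$. Hence $\mathbb P(E)\le C\sqrt M\,\mathbb Q(E,S_M=0)$ for every event $E$ determined by $S$.

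**Lemma 4.** *For a corridor of height $h$, integers $x,y\in[-h,h]$ and $n\ge1$, the walk started at $x$ satisfies*
$$\mathbb Q_x(S_k\in J_k\text{ for }k\le n,\ S_n=y)\le Ch^2n^{-3/2}.$$
*Moreover, $\mathbb Q(S\text{ is not }n\text{-regular})\le Cn^{-10}$ for $n\ge2$.*

We bound the probability that (2) holds and $\nu=n$. For $n=2$, the claim and Lemma 4 give $C/M$. For $n\ge4$, one of the two conditions defining $\nu$ fails at $n/2$.

Suppose that the sign condition fails. Then $|S_k|\le h$ for some $k$ with $n/2\le\|k\|\le n$. Summing over $k$ and $S_k$, and applying Lemma 4 on both sides of $k$, gives the bound
$$C\sqrt M\cdot nh\cdot\frac{h^2}{n^{3/2}}\cdot\frac{h^2}{M^{3/2}}\le\frac{C\log^5n}{M\sqrt n}.$$

Suppose instead that $S$ is not $(n/2)$-regular. If $n^2>M/4$, the probability is at most $C\sqrt M\,n^{-10}\le Cn^{-7}/M$. If $n^2\le M/4$, condition on the first and last $n^2$ increments, which determine this irregularity. By $n$-regularity, the remaining path starts and ends within $Cn^2$ of zero, and it has constant sign. Lemma 4 with height $Cn^2$ gives the bound
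$$C\sqrt M\cdot n^{-10}\cdot n^4M^{-3/2}=Cn^{-6}/M .$$

The sum of these bounds over all powers of two is $O(1/M)$. Adding the probability $1/M$ of exceptional offsets proves Theorem 2. ∎

### 4.3 Proof of Theorem 3

We may assume that $M$ is large, since for bounded $M$ the proof of Theorem 1 applies in any dimension. We use the notation of Section 4.1. All sites lie in the plane of the first two coordinates, and we call the second coordinate the *height*.

#### 4.3.1 Construction

Set
$$N=M-3,\qquad m=\Big\lfloor\frac{N-2}3\Big\rfloor,\qquad D=2L^N,\qquad\eta=D^{-C_0},\qquad Y=\eta^{-(m+1)}.$$
In this section, $O(\cdot)$ and $\Omega(\cdot)$ hide factors bounded by a fixed power of $D$, independent of $C_0$. We take the universal constant $C_0$ large enough that every fixed positive power of $\eta$ appearing below outweighs these factors.

There are two far sites, $y=(0,Y)$ and $y'=(0,10Y)$, and a ladder $x_0,\dots,x_N$. Let $\mathcal C$ be the circle with center $y$ and radius $Y+1$. Its lowest point is $(0,-1)$. For $1\le i\le m$, let $q_i$ be the point of its lower arc with first coordinate $a_i=(L^{3i-1}+L^{3i})/2$.

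- The sites $x_{3i-1}$ and $x_{3i}$ lie on the tangent to $\mathcal C$ at $q_i$. We call them the $i$-th *pair*. Their midpoint is $q_i$, and their heights are $-1+O(1/Y)$.
- Every other $x_k$ with $k\ge1$ is a *low site*, $x_k=(L^k,-3)$.
- The site $x_0=0$ is therefore the highest site of the ladder.

All ladder sites have norm at most $D$.

To define the shifts, let $\tau_0=-\infty$ and $\mathbb P(Z_1>\tau_i)=\eta^i$. Put $\kappa_1=0$ and $\kappa_{i+1}=\kappa_i+\tau_i(a_{i+1}-a_i)$. Both sites of the $i$-th pair receive a shift $\tilde o_i$ with $\langle y-q_i,\tilde o_i\rangle=-\kappa_i$. All other shifts are zero.

#### 4.3.2 A favorable initialization

Let $n_k$ be the number of labels at $x_k$. The $i$-th pair is *active* if
$$n_{3i-1}=1,\qquad n_{3i}=0,\qquad n_{3i+1}\ge1 .$$
The center drawn from $x_{3i-1}$ is then also called active. We impose three conditions.

1. The sites $y$ and $x_1$ receive one label each. The sites $y'$, $x_0$ and $x_k$ with $k>3m+1$ receive none.
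2. There is an active pair, and the inactive ladder centers can park.
3. For $i\ne j$, the first coordinate of $\omega_i-\omega_j$ exceeds $1/L$ times the second in absolute value.

Condition 3 is independent of the labels and fails with probability at most $M^2/L=1/10$. Between one and three indices exceed $3m+1$, so condition 1 has probability at least $e^{-7}-o(1)$ as $M\to\infty$.

Given condition 1, the other $N+1\in[3m+3,3m+5]$ labels are uniform on $\{2,\dots,3m+1\}$. The number $K$ of active pairs then satisfies $\mathbb EK/m\to e^{-2}(1-e^{-1})$.

Let $\tilde n_k$ count the inactive centers at $x_k$, and consider the sequence $\tilde n_k-1$ for $k=3m+1,3m,\dots,2$. Its terms are integers at least $-1$, and its sum is $N+1-K-3m\le5-K$. The cycle lemma [6] states that such a sequence with sum $-s<0$ has exactly $s$ cyclic shifts whose partial sums are all negative. The partial sums remain negative when the shift is extended periodically.

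Advance each such shift by at most two places, so that it starts at the beginning of a triple $(3i+1,3i,3i-1)$. Its partial sums are then at most $1$. Hence at least $(K-5)/3$ of the $m$ rotations by whole triples have all partial sums at most $1$. The triples are exchangeable, so the original sequence has this property with conditional probability at least $(\mathbb EK-5)/(3m)$.

This property implies condition 2. The full sum gives $K\ge2$, and the vacant level $3m+2$ absorbs the excess of one in the parking inequalities. The three conditions therefore hold together with probability at least
$$0.3\,e^{-9}(1-e^{-1})-o(1)>2\cdot10^{-5}.$$
We fix such an initialization, outside the null set of Lemma 2, and follow any limit trajectory.

#### 4.3.3 The first two iterations

At time $1$, the center drawn from $y$ is at $(y+y')/2$. From time $2$ on it is at $y'$.

The segments joining $x_1,\dots,x_N$ have slopes at most $1/L$ in absolute value. By condition 3 and Lemma 2(a), all vacant levels directly above a pile choose the same member at time $0$. So each ladder center at time $1$ is a weighted average of consecutive sites $x_k,\dots,x_l$. All weights equal $1$, except that the weight of $x_k$ lies in $(0,1)$ if the center came from a pile. The site $x_0$ occurs only together with $x_1$, and both have weight $1$.

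We claim that the active centers are at the points $q_i$, and that all other centers are strictly outside $\mathcal C$.

- An average containing a low site with weight $1$ has height below $-1$, even if it contains $x_0$. The same is true of a low site alone.
- Any other average that involves a low site combines it with sites of a single pair. It lies strictly below that pair's tangent line.
- The remaining averages lie on a tangent line, which meets $\mathcal C$ only at $q_i$. The average equals $q_i$ exactly when both sites of the pair have weight $1$, that is, when the pair is active.

Thus the centers nearest to $y$ at time $1$ are exactly the active ones. By Lemma 1(a), their unscaled positions are $Rq_i+\tilde o_i+o(1)$. At the data point $Ry+Z$, their log-weights are, up to a common term,
$$R\big(\langle q_i,Z\rangle-\kappa_i\big)+o(R).$$
The share $s_i$ of active center $i$ in $y$ is therefore the probability that $i$ maximizes $\langle q_i,Z\rangle-\kappa_i$ among active indices.

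The heights of the $q_i$ differ by $O(1/Y)$, so replacing these scores by $a_iZ_1-\kappa_i$ changes the shares by $O(\eta^{m+1})$. With the new scores, $i+1$ beats $i$ exactly when $Z_1>\tau_i$. Hence $i$ beats all other indices when $\tau_{i-1}<Z_1<\tau_i$, and it beats all later indices when $Z_1<\tau_i$. For every active $i$ we obtain
$$s_i\ge\tfrac12\eta^{i-1},\qquad\sum_{j>i\text{ active}}s_j\le2\eta^i. \tag{3}$$

At time $1$, each active center has a total share between $1$ and $M-1$ in the ladder sites. At time $2$ it is therefore at
$$\lambda_iy+O(1),\qquad\text{where}\quad s_i/M\le\lambda_i\le\min(s_i,1/2).$$
The first active center has $s_i\ge1/2$ by (3). It is now the unique center nearest to $y$, and it is nearest to no other site. From time $3$ on it is at $y$.

Call the other active centers *reserves*. By (3), their norms at time $2$ lie between $\Omega(\eta^{-2})$ and $3\eta Y$, and each norm is $O(\eta)$ times the preceding one.

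The inactive ladder centers were internal during both steps, and they include the lowest center. By Lemma 2(b), at time $2$ they are orderly and can park. If there are $n$ reserves, then there are $N+1-n$ of these centers.

#### 4.3.4 The return of the reserves

Two lemmas describe the motion of a reserve $v$. In both, we assume that $|v|\le3\eta Y$ and that the centers serving $y$ and $y'$ are as just described.

**Lemma 5.** *Let $\varepsilon\le1$. Suppose that the ladder sites and at least one center have norm at most $\varepsilon|v|$, and that every center other than $v$ has norm at most $\varepsilon|v|$ or at least $10|v|$. Then $|v^+-v/2|\le C\sqrt\varepsilon\,|v|$.*

Let $\mathcal K=\{v:\langle v,x_k\rangle<0\text{ for }1\le k\le N\}$. This convex cone contains every direction within angle $1/(4D)$ of the upward vertical.

**Lemma 6.** *Suppose that the ladder centers are in $\mathcal P_n$ with $n\ge1$, and that $v\in\mathcal K$ has norm at most $\eta^{-1/2}$. As long as the other reserves have norm at least $10\eta^{-1/2}$, the norm of $v$ stays at most $\eta^{-1/2}$, and within $\log_2\eta^{-1/2}+3$ steps $v$ and the ladder centers together form $\mathcal P_{n-1}$.*

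Say that a reserve is *falling* until its norm first drops to $\eta^{-1/2}$ or below, and that it is then *landing*. We verify by induction on time that Lemma 5 applies to every falling reserve with $\varepsilon=O(\sqrt\eta)$, and that at most one reserve is landing.

While this holds, each step halves a falling reserve up to relative error $O(\eta^{1/4})$. A fall lasts at most $2\log_2Y$ steps, so the accumulated relative error is $O(\eta^{1/5})$. Consequently, falling reserves remain in $\mathcal K$, and the ratios of their norms are preserved up to a factor of two.

The lowest reserve starts at norm $\Omega(\eta^{-2})$, so it falls for more than $N+1$ steps. A falling reserve is nearest to no site. By Lemma 2(c), the ladder is therefore in $\mathcal P_n$ before the first landing begins.

When a reserve begins to land, its norm is at least $\eta^{-1/2}/3$, so the next reserve has norm $\Omega(\eta^{-3/2})$. During the following $\log_2\eta^{-1/2}+3$ steps, that norm remains $\Omega(\eta^{-1})$. Thus Lemma 6 applies, and the landing ends before the next one begins.

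For each falling reserve $v$, the ladder, the lower falling reserves and any landing reserve consequently have norm $O(\sqrt\eta)|v|$. All remaining centers have norm at least $10|v|$. This closes the induction.

The ladder thus passes through $\mathcal P_n,\mathcal P_{n-1},\dots,\mathcal P_0$. At the end there is one center at every site. The elapsed time is at most $C\log Y\le CM^2\log M$. Taking $R$ large and applying Lemma 1(c) proves Theorem 3. ∎

## References

[1] A. Balanov and T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.

[2] Y. Chen, D. Song, X. Xi and Y. Zhang. Local minima structures in Gaussian mixture models. *IEEE Transactions on Information Theory*, 2024.

[3] S. Dasgupta and L. Schulman. A two-round variant of EM for Gaussian mixtures. *UAI*, 2000.

[4] C. Daskalakis, C. Tzamos and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. *COLT*, 2017.

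[5] A. Dempster, N. Laird and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 1977.

[6] A. Dvoretzky and T. Motzkin. A problem of arrangements. *Duke Mathematical Journal*, 1947.

[7] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *NIPS*, 2016.

[8] A. G. Konheim and B. Weiss. An occupancy discipline and applications. *SIAM Journal on Applied Mathematics*, 1966.

[9] J. Kwon and C. Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. *COLT*, 2020.

[10] G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[11] J. Xu, D. Hsu and A. Maleki. Global analysis of Expectation Maximization for mixtures of two Gaussians. *NIPS*, 2016.

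[12] B. Yan, M. Yin and P. Sarkar. Convergence analysis of gradient EM for multi-component Gaussian mixture. arXiv:1705.08530, 2017.

[13] Y. Zhang, M. Zhou, W. Xu, M. Fazel and S. S. Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551, 2026.

[14] M. Zhou, W. Xu, M. Fazel and S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.

## A Proofs of Technical Lemmas

We repeatedly compare $w_i$ with
$$\bar w_i(x)=\frac{\phi(x-\mu_i)}{\max_j\phi(x-\mu_j)},\qquad\text{which satisfies}\qquad\frac{\bar w_i}{M}\le w_i\le\bar w_i. \tag{4}$$

### A.1 Proof of Lemma 1

Suppose that the positions converge at time $t$. Let $H_{i,R}$ be $H_i$ with the sites and centers replaced by $\mu_k^*/R$ and $\mu_j/R$. Under the law proportional to $pw_i$, the density of $X/R$ is proportional to $\exp(-R^2H_{i,R}/2)$ up to a factor $M^2$, by (4).

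We have $H_{i,R}\to H_i$ locally uniformly, and $H_{i,R}(\zeta)\ge|\zeta|^2/2$ outside a fixed ball. Hence the expected distance from $X/R$ to the set of minimizers of $H_i$ tends to zero. This proves (b). It also shows that $\mu_i^+/R$ is bounded, so a diagonal argument gives the required subsequence.

If $u_i$ is not nearest to $x_k$, then $\mathbb E[w_i(\mu_k^*+Z)(1+|Z|^2)]$ is exponentially small in $R^2$. Substituting this in the update proves (a).

For (c), part (a) gives $\boldsymbol\mu^{T+1}-\boldsymbol\mu^*\to0$ after relabeling. Convexity of the Kullback–Leibler divergence gives
$$\mathcal L(\boldsymbol\mu^*)-\mathcal L(\boldsymbol\mu)\le\tfrac12\max_i|\mu_i-\mu_i^*|^2,$$
so EM succeeds by time $T+1$. The Jacobian of the EM map has blocks
$$\frac{\mathbb E\big[w_i(\delta_{ij}-w_j)(X-\mu_i^+)(X-\mu_j)^\top\big]}{\mathbb Ew_i}.$$
These tend to zero uniformly on $\{\max_i|\mu_i-\mu_i^*|\le1\}$. Since $\boldsymbol\mu^*$ is a fixed point, the map is a contraction of this set for large $R$. ∎

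### A.2 Proof of Lemma 2

We first treat piles. For distinct vectors $(\omega_i)_{i\in I}$, define
$$\omega_i^+=\nabla\psi(\omega_i),\qquad\psi(\theta)=\log\mathbb E\,\frac{e^{\langle\theta,Z\rangle}}{\sum_{j\in I}e^{\langle\omega_j,Z\rangle-|\omega_j|^2/2}}. \tag{5}$$
This is the EM update for standard Gaussian data. It commutes with orthogonal maps, and it keeps the vectors distinct because $\psi$ is strictly convex.

Iterate (5) from the initial offsets along any fixed finite decreasing sequence of index sets. Every difference $\omega_i-\omega_j$ so obtained is nonzero and has an orthogonally invariant law. Almost surely it is orthogonal to none of the vectors $x_l-x_k$ with $l\ne k$. There are countably many such sequences, and we discard the union of the exceptional null sets.

We show by induction on time that in a pile at $x_k$, the differences $\mu_i-\mu_k^*$ converge to vectors $\omega_i$ obtained in this way. Given this at the present time, each member has a share in $(0,1)$ of $x_k$. If the pile is nearest to $x_l\ne x_k$, then at the point $\mu_l^*+Z$,
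$$\log\frac{w_j}{w_i}=R\langle x_l-x_k,\omega_j-\omega_i\rangle+o(R)+\langle Z,\mu_j-\mu_i\rangle .$$
The unique maximizer of $\langle x_l-x_k,\omega_i\rangle$ therefore has share $1$. The other members have expected weight exponentially small in $R$. For an internal member assigned no other site, all components except the $k$-th thus contribute $o(1)$ to the unscaled update, and its offset follows (5). This completes the induction. Together with the nearest-center rule, it proves (a).

Sites beneath the lowest occupied level go to the single center of that level. By Lemma 1(a), the highest site in which an internal center has a share receives weight at least $1/M$ in its new position. This gives the stated levels. Centers that change level go to distinct vacant levels and pass no occupied level. Members of a pile that keep their level stay at their site. So the internal centers remain orderly.

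Next fix $k$ and a subset that can park. If none of its members moves from below $k$ to a level at least $k$, the $k$-th parking inequality is unchanged. Otherwise, $k$ lies in a maximal run of vacant levels, ending at some $l$. After the step, at most $l-k+1$ members have levels in $[k,l]$. The number above $l$ is unchanged and is at most $N-l$. This proves (b).

For (c), if the highest vacant level has an occupied level beneath it, then it is filled in one step. It and all higher levels stay occupied. After $N$ steps, the occupied levels therefore form an interval ending at $N$. The parking inequalities allow only one center on each. One more step gives $\mathcal P_n$, which is stationary. ∎

### A.3 Proof of Lemma 3

The function $\bar w_j$ equals $1$ on $[b_{j-1},b_j]$, and its logarithm has slope at most $-\gamma$ to the right of $b_j$.

**Part (a).** Put $u=x_k+A+1$. Since $\bar w_j$ is nonincreasing on $[u-1,\infty)$, integrating over $[u-1,u]$ gives
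$$\mathbb Ew_j(X)\ge\bar w_j(u)\,\phi(A+1)/M^2 .$$
We claim that $\mathbb E[w_j(x_l+Z)(x_l+Z-u)_+]\le\bar w_j(u)$ for every $l$. For $l\le k$ this follows from $\mathbb EZ_+\le1$.

For $l>k$, put $b=x_{k+1}-g_k/100\ge\max(u,b_j)$. For $x\ge u$ we have $w_j(x)\le\bar w_j(u)e^{-\gamma(x-b)}$. Also $x_l-b\ge(x_l-x_k)/100$. The expectation is therefore at most
$$\bar w_j(u)\cdot2(x_l-x_k+1)\,e^{-\gamma(x_l-x_k)/100},$$
which is at most $\bar w_j(u)$ for large $\Delta$.

It follows that $\mu_j^+\le u+M^2/\phi(A+1)$. We take $A'=A+1+M^2/\phi(A+1)$.

**Part (b).** Translate so that $x_{k+1}=0$. For large $\Delta$, the hypotheses give
$$b_{j-1}\le-0.1g,\qquad b_j\le1.4g,\qquad x_{k+3}\ge1.9g .$$
If $b_j\le0.99g$, then part (a) gives $\mu_j^+\le A'\le0.6g$.

Otherwise, $0$ lies at least $0.1g$ inside the cell of $\mu_j$. At distance $s$ inside this cell, $1-w_j\le Me^{-\gamma s}$. Hence $\mathbb Ew_j(Z)\ge0.9$ for large $\Delta$. We now bound $\mathbb E[w_j(x_l+Z)(x_l+Z-0.6g)]$ for each $l$.

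- For $l=k+1$ it is at most $1-0.54g$.
- For $l=k+2$ it is at most $1+0.4g$.
- For $l\le k$ it is at most $1$.
- For $l\ge k+3$ it is at most $1$, by $w_j(x)\le e^{-\gamma(x-1.4g)}$ and the computation in part (a).

The sum is negative, so $\mu_j^+<0.6g$.

**Part (c).** Let $\rho_\theta$ be the density proportional to $p(x)w_j(x)e^{\theta x}$. Its mean is strictly increasing in $\theta$. The mean equals $\mu_j^+$ at $\theta=0$, and it equals $\mu_{j+1}^+$ at $\theta=\mu_{j+1}-\mu_j\ge\gamma$. So the order is preserved.

By tameness, the interval $[\mu_j,\mu_{j+1}]$ contains a point within $A$ of a true center. By reflection, assume that this point lies in the cell of $\mu_j$. That cell has length at least $\gamma$, so $\rho_0\ge a:=\phi(A+1)/M^2$ on an interval of length $\gamma$. Pinsker's inequality gives
$$\gamma(\mu_{j+1}^+-\mu_j^+)\ge\mathrm{KL}(\rho_\gamma\|\rho_0)+\mathrm{KL}(\rho_0\|\rho_\gamma)\ge\Big(a\inf_{s>0}\int_0^\gamma|1-se^{\gamma x}|\,dx\Big)^2 .$$
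The right side is positive and depends only on $(M,A,\gamma)$. This supplies $\gamma'$.

Finally, suppose that $\mu_j^+$ and $\mu_{j+1}^+$ both lie in $(x_k+A',x_{k+1}-A')$. By reflection, assume that $b_j\le(x_k+x_{k+1})/2$. Part (a) forces $b_{j-1}>x_k+A$. Then $\mu_j>x_k+A$ and $\mu_{j+1}=2b_j-\mu_j<x_{k+1}-A$, contradicting tameness. If both lie beyond $x_M+A'$, part (a) gives $x_M+A<\mu_j<\mu_{j+1}$, which again contradicts tameness. The left half-line is symmetric. ∎

### A.4 Proof of Lemma 4

We use two standard bounds for this centered walk of finite variance, started at zero. For $a\ge1$ and either sign,
$$\sup_y\mathbb Q(S_n=y)\le\frac C{\sqrt n},\qquad\mathbb Q(\pm S_k\le a\text{ for all }k\le n)\le\frac{Ca}{\sqrt n}.$$
The first is Stirling's formula. For the second, see [10, Section 5.1].

A walk started in $[-h,h]$ stays in the corridor for $n$ steps with probability at most $Ch/\sqrt n$. To see this, let $k$ be the last index up to $n$ with $J_k=[-h,h]$, or $k=0$ if there is none. Survival requires $|S_k|\le h$. If $k\ge n/2$, use the first bound. Otherwise all later intervals are the same half-line, and we use the second bound with $a=2h$.

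Apply this estimate to the first $\lfloor n/3\rfloor$ increments starting from $x$, and to the last $\lfloor n/3\rfloor$ increments read backward from $y$. These two groups are independent. Given them, the remaining increments have the required sum with probability at most $C/\sqrt n$. This proves the first assertion.

Chernoff's bound with parameter $1/16$ gives $\mathbb Q(|S_l-S_k|>|l-k|/16+u)\le2e^{-u/16}$. Taking $u=300\log n$ and summing over at most $Cn^4$ pairs proves the second. ∎

### A.5 Proof of Lemma 5

Write $H$ and $G$ for the functions of Lemma 1(b) attached to $v$. Since $x_0=0$, we have $H(v)\le|v|^2$.

The far sites play no role. Each $x\in\{y,y'\}$ has a center that is closer to it than $v$ is by at least $a=Y/(3M)$. For any $\zeta$, either $|\zeta-x|\ge a/3$, or that center is closer to $\zeta$ than $v$ is by at least $a/3$. In both cases,
$$|\zeta-x|^2+G(\zeta)\ge a^2/9>|v|^2 .$$

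Every minimizer of $H$ thus lies within $|v|$ of a ladder site, and hence in the ball $|\zeta|\le2|v|$. In this ball, the centers of norm at least $10|v|$ are farther away than $v$. There, $H$ differs by at most $C\varepsilon|v|^2$ from
$$\max\big(|\zeta|^2,|\zeta-v|^2\big)\ge|v|^2/4+|\zeta-v/2|^2,$$
with equality at $\zeta=v/2$. All minimizers therefore lie within $C\sqrt\varepsilon|v|$ of $v/2$, and Lemma 1(b) applies. ∎

### A.6 Proof of Lemma 6

As in the previous proof, the minimizers of $H$ have norm at most $|v|+D$, and they are unchanged if we delete the far sites and the distant centers. We may therefore take
$$G=\max\big(0,\max_u\ell_u\big),\qquad\ell_u(\zeta)=|v|^2-|u|^2+2\langle\zeta,u-v\rangle,$$
where $u$ ranges over $\mathcal P_n$. The ladder lies in one quadrant, so $\langle u,x_k\rangle\ge0$. Hence $v-u\in\mathcal K$ and $\langle v,u\rangle\le0$.

**Case $|v|>|c_n|$.** Every ladder site is strictly nearer to $c_n$ than to $v$, so the ladder centers do not move. Also $G(0)>0$. Let $\zeta$ be the unique minimizer of the strictly convex function $|\cdot|^2+G$.

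We claim that $\zeta$ is the only minimizer of $H$. Suppose that
$$|\zeta'-x_k|^2+G(\zeta')\le|\zeta|^2+G(\zeta)$$
for some $\zeta'$ and some $k\ge1$. Each $\ell_u$ is strictly increasing in the direction $x_k$, so $G(\zeta'-x_k)\le G(\zeta')$. This forces $\zeta'-x_k=\zeta$ and $G(\zeta)=G(\zeta+x_k)$. By strict monotonicity, all $\ell_u(\zeta)$ are then negative. So $G$ vanishes near $\zeta$, which gives $\zeta=0$ and contradicts $G(0)>0$.

Thus $v^+=\zeta$. The optimality condition reads $\zeta=\sum_u\alpha_u(v-u)$ with $\alpha_u\ge0$, and the $\alpha_u$ are not all zero because $G(0)>0$. Hence $v^+\in\mathcal K$. Moreover $\ell_u(v/2)=\langle v,u\rangle-|u|^2\le0$, so $G(v/2)=0$ and $|v^+|\le|v|/2$. Since $|c_n|\ge1$, this case lasts at most $\log_2\eta^{-1/2}+1$ steps.

**Case $|v|\le|c_n|$.** Now $H(0)=0$, so the minimizers of $H$ are exactly the sites to which $v$ is nearest. These lie among $x_0,\dots,x_{n-1}$, because $|x_n-c_n|<|x_n|\le|x_n-v|$ and the higher sites carry their own centers. Hence $v^+$ is a convex combination of $x_0,\dots,x_{n-1}$.

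The center $c_n$ keeps its full share of $x_n$, so it still has level $n$, and the higher centers stay fixed. At the next step, $v^+$ is the unique center nearest to each of $x_0,\dots,x_{n-1}$, and the center of level $n$ is nearest only to $x_n$. They move to $c_{n-1}$ and $x_n$, which gives $\mathcal P_{n-1}$. ∎
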